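# On the Cost of a Larger Iteration Rank: Sharp Matrix-Vector Bounds under a Non-Consecutive Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

The accelerated noise-tolerant power method iterates $p\ge q$ columns to capture $k<q$ leading eigenvectors at a rate set by the non-consecutive gap $\rho$ between $\lambda_k$ and $\lambda_{q+1}$. We determine how much of this work any algorithm can save. Let $g$ be the consecutive gap, $\epsilon$ the accuracy, and $\delta$ the level of adversarial noise. Fix the ranks and $\rho$, provide a warm start, and allow an output of any fixed dimension at least $q+k$. For positive semi-definite matrices with $1\le\lambda_k\le\lambda_1\le2$, as $\epsilon\to0$ with $\delta=o(\epsilon)$, the optimal number of matrix-vector products is
$$(1+o(1))\,\frac{k\log\frac1\epsilon+(q-k)\log\frac1\alpha}{\log\frac{1+\sqrt\rho}{1-\sqrt\rho}},\qquad \alpha=\max\Big\{\epsilon,\min\Big\{\sqrt g,\frac{\epsilon g}{\delta}\Big\}\Big\}.$$
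In particular, one eigenvector costs as much as all $q$ when $g\le\max\{\epsilon^2,\delta\}$. The lower bound is non-asymptotic and covers all adaptive randomized algorithms. We also show that, for small $\epsilon$, an output of dimension exactly $k$ forces a $\log\frac1g$ term, and we extend the lower bound to generalized eigenspace computation and to canonical correlation analysis with covariance products.

## 1 INTRODUCTION

A standard remedy for a small spectral gap is to iterate more vectors than one wants. Xu (2023) studied this remedy together with momentum and noise, in the accelerated noise-tolerant power method (ANPM)
$$X_{t+1}R_{t+1}=AX_t-\beta X_{t-1}R_t^{-1}+\xi_t\in\mathbb R^{n\times p},$$
where the left side is a QR factorization and $\xi_t$ is noise. Let $U_j$ span the top $j$ eigenvectors of $A$, let $k\le q\le p$, and put $\rho=1-\lambda_{q+1}/\lambda_k$. With a tuned $\beta$ and small enough noise, the guarantee is that the range of $X_T$ contains $U_k$ up to error $\epsilon$ after
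$$O\Big(\frac{p}{\sqrt\rho}\log\frac{\tan\theta_0}{\epsilon}\Big)\tag{1}$$
matrix-vector products, where $\theta_0$ is the initial angle to $U_q$. No consecutive gap appears, even inside a logarithm.

The tightness argument given for this rate concerns ANPM alone, and it leaves two questions open. First, the spare columns are only there to help the first $k$. Must they be paid for at every digit of accuracy? Second, the guarantee concerns all $p$ columns, whereas the algorithm returns $k$ of them. Can any method return a $k$-dimensional answer at the cost (1)?

In this work, we answer both questions for arbitrary algorithms. The spare directions must be computed to the accuracy $\alpha$ given in the abstract, and no further. With exact products this accuracy is $\max\{\epsilon,\sqrt g\}$. The answer to the second question is no.

Our first key step is to hide the target in the Schur complement of a Wishart block. An algorithm's progress is then described by a $q\times q$ error matrix, and one product can reduce its determinant only by the Chebyshev factor. The second key step is to show that an algorithm cannot concentrate its effort on the target direction. Until the whole error matrix has fallen to about $g$, the error in that direction stays comparable to the largest error. The third key step is a matching algorithm that freezes the spare columns early.

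Our contributions are as follows.

- We prove a lower bound for all adaptive randomized algorithms, valid from a warm start. For small $\epsilon$ and $g\le\epsilon^2$, it contains the full product $q\cdot\rho^{-1/2}\cdot\log\frac1\epsilon$, even when $k=1$.
- We match this bound, including its leading constant, for fixed ranks and $\rho$, noise $o(\epsilon)$, and output dimension at least $q+k$.
- We show that, for small $\epsilon$, a $k$-dimensional output needs $\Omega((q-k)\rho^{-1/2}\log\frac1g)$ products as $g\to0$.
- We derive high-accuracy lower bounds for generalized eigenspace computation and canonical correlation analysis (CCA).

Section 2 discusses earlier work. Section 3 states the results and proves the lower bounds, Section 4 gives the applications, and Section 5 concludes. The remaining proofs are in the Appendix.

## 2 RELATED WORK

Gu (2015) analyzed subspace iteration under a non-consecutive gap. Balcan et al. (2016) did so for the noisy power method of Hardt and Price (2014), and Xu and Li (2022) and Xu (2023) added momentum. Aguié et al. (2026) obtained much milder noise conditions for $p=k$, with examples showing tightness for that iteration. Meyer et al. (2024) showed that single-vector Krylov methods can replace block methods at a cost logarithmic in the small gaps. These results concern specific algorithms.

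The closest lower bound for general algorithms is due to Simchowitz et al. (2018). They showed that capturing a top-$k$ eigenspace from a cold start takes $\Omega(k\log n/\sqrt\rho)$ products in large enough dimension, and they also used a determinant potential. Their logarithm measures the cost of finding an initial correlation, and their factor $k$ is the rank of the target. Our logarithm measures accuracy after a warm start, and our factor $q$ counts directions that the algorithm is never asked to return.

Bakshi and Narayanan (2023) reduce adaptive algorithms to block Krylov methods. The reduction gives away many starting vectors, so it does not count columns. Dereziński et al. (2026) prove a lower bound with a factor $\log\frac1\epsilon$ for a single linear system. Zhang et al. (2026) study low-rank approximation using a Wishart matrix with a $k$-dimensional kernel. In that family the gap has order $(k/n)^2$, so the dimension limits any bound to $O(k/\sqrt\rho)$.

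We take from Braverman et al. (2020) the idea that the unexplored part of a Wishart matrix remains Wishart. The rate of conjugate gradients on such matrices is known (Deift and Trogdon, 2021). Our upper bound combines classical Chebyshev filtering and Rayleigh–Ritz extraction (Saad, 2011), and its new element is the freezing threshold.

**Table 1:** Lower bounds on the number of products, omitting constants and lower-order terms.

| | Algorithms | Target rank | Bound |
|---|---|---|---|
| Xu (2023) | ANPM | $k\le q$ | $p\rho^{-1/2}\log\frac1\epsilon$ |
| Aguié et al. (2026) | ANPM | $k=q$ | $k\rho^{-1/2}\log\frac1\epsilon$ |
| Simchowitz et al. (2018) | all, cold start | $k=q$ | $k\rho^{-1/2}\log n$ |
| This work | all, warm start | $k<q$ | $\rho^{-1/2}\big(k\log\frac1\epsilon+(q-k)\log\frac1\alpha\big)$ |

## 3 ANALYSIS

Throughout, $1\le k<q$, $0<g\le\rho\le\frac12$, $0<\epsilon\le\frac12$, and $0\le\delta\le\epsilon$. We write $\|\cdot\|$ for the Euclidean or spectral norm and $P_{\mathcal V}$ for the orthogonal projector onto $\mathcal V$. Put
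$$s=\log\frac{1+\sqrt\rho}{1-\sqrt\rho}\in[2\sqrt\rho,\,2.5\sqrt\rho],\qquad \alpha=\max\{\epsilon,\min\{\sqrt g,\epsilon g/\delta\}\},$$
where $\epsilon g/0=\infty$.

A symmetric matrix $A$ of any size $n$ and a column-orthonormal $X_0\in\mathbb R^{n\times q}$ form an *admissible instance* if
$$0\preceq A\preceq2I,\quad\lambda_k\ge1,\quad\lambda_k-\lambda_{k+1}\ge g,\quad\lambda_{q+1}\le1-\rho,\quad\tan\theta(X_0,U_q)\le1.$$
Here $\theta$ is the largest principal angle.

An algorithm is given $X_0$ and all parameters. It adaptively chooses vectors $x$ and receives $Ax+\xi$, where $\|\xi\|\le\delta\|x\|$. Its memory, arithmetic and randomness are unrestricted. It *succeeds* if it returns a subspace $\mathcal V$ with $\|(I-P_{\mathcal V})U_k\|\le\epsilon$.

Let $Q_p(\epsilon,\delta)$ be the least budget of products with which an algorithm returning $\dim\mathcal V\le p$ succeeds with probability at least $2/3$, for every admissible instance and every choice of noise.

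### 3.1 Main Results

**Theorem 3.1** *There is an absolute constant $C$ such that, for all $p\ge q$ and with $L=\log\frac1\epsilon$,*
$$s\,Q_p(\epsilon,\delta)\ge k\log\frac1\epsilon+(q-k)\log\frac1\alpha-Cq\log\frac{pL}{\rho}.$$
*The hard matrices have dimension polynomial in $pL/\rho$.*

**Theorem 3.2** *For every $\eta>0$ there are $c',C'>0$, depending only on $q,\rho,\eta$, such that for $\delta\le c'\epsilon$,*
$$s\,Q_{q+k}(\epsilon,\delta)\le(1+\eta)\Big(k\log\frac1\epsilon+(q-k)\log\frac1\alpha\Big)+C'.$$

Together these give the formula in the abstract, uniformly in $g$. It has three regimes.

| Regime | Leading term of $s\,Q_p$ |
|---|---|
| $g\le\max\{\epsilon^2,\delta\}$ | $q\log\frac1\epsilon$ |
| $\epsilon\sqrt g\le\delta\le g$ | $q\log\frac1\epsilon-(q-k)\log\frac g\delta$ |
| $g\ge\epsilon^2$ and $\delta\le\epsilon\sqrt g$ | $k\log\frac1\epsilon+\frac{q-k}2\log\frac1g$ |

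**Remark 1** Run ANPM with exact products and $p=q$ on $A-\frac{1-\rho}2I$, taking $2\sqrt\beta=\frac{1-\rho}2$. It applies the Chebyshev polynomials of $[0,1-\rho]$ and succeeds after $q\lceil s^{-1}\log\frac2\epsilon\rceil$ products. Thus, without an assumption on the consecutive gap, shifted ANPM is optimal as $\epsilon\to0$, including the leading constant.

**Remark 2** Noise that is small enough to permit accuracy $\epsilon$ can still increase the cost. For example, take $g=\epsilon$. With exact products, each spare direction costs half as much as a target direction. With $\delta=\epsilon/\log\frac1\epsilon$, it costs the same to leading order.

**Theorem 3.3** *There are absolute constants $c,C>0$ such that, for $\epsilon\le cq^{-5}$ and with $L=\log\frac1{g\epsilon}$,*
$$s\,Q_k(\epsilon,0)\ge k\log\frac1\epsilon+\frac{q-k}{2}\log\frac1g-Cq\log\frac{qL}\rho.$$
*Conversely, for every $\eta>0$,*
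$$s\,Q_k(\epsilon,0)\le(1+\eta)\Big(k\log\frac1\epsilon+\frac q2\log\frac1g\Big)+C'(q,\rho,\eta).$$

**Remark 3** Algorithm 1 and Remark 3 of Xu (2023) take the first $k$ columns as the output. By Theorem 3.3, neither this rule nor any other can inherit the bound (1). Indeed, fix the other parameters and let $g\to0$. The hard dimension is polylogarithmic in $1/g$, so (1) is $O(\log\log\frac1g)$ for a Gaussian start, whereas $\Omega(\log\frac1g)$ products are necessary. This does not affect a guarantee about the range of all $p$ columns.

### 3.2 Proof of Theorem 3.1

We construct a random instance, bound the rate at which a determinant can decrease, and then show that success forces this determinant to be small.

Let $N=\lceil C_0pL/\rho\rceil$ for a large absolute constant $C_0$. We may assume that the algorithm makes exactly $T\le N$ products, since otherwise the bound holds. Replacing $g$ by $\max\{g,\epsilon^2\}$ leaves $\alpha$ unchanged and only strengthens the gap requirement. We first treat the case
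$$\epsilon^2\le g\le N^{-100}.$$

**The instance.** Let $\mathrm{Wis}_m(d)$ be the law of $\Xi\Xi^\top$ for a standard Gaussian $\Xi\in\mathbb R^{m\times d}$. Set
$$m=N^{20},\quad d=\lceil me^{2s+2N^{-3}}\rceil,\quad\sigma=N^{-4},\quad a=\frac{1-2\sigma}{(\sqrt d+\sqrt m)^2}.$$
Draw three independent matrices:

- $W\sim a\,\mathrm{Wis}_m(d)$;
- a positive semi-definite $H\in\mathbb R^{q\times q}$, specified below;
- a symmetric $Z\in\mathbb R^{q\times q}$ whose upper-triangular entries are independent and uniform on $[-\zeta,\zeta]$, where $\zeta=g\epsilon/N$.

Define
$$R_0=N^{-5}\begin{bmatrix}I_q\\0\end{bmatrix}\in\mathbb R^{m\times q},\qquad K_0=R_0^\top W^{-1}R_0,\qquad D=K_0+H+Z,$$
$$M=\begin{bmatrix}D&R_0^\top\\R_0&W\end{bmatrix},\qquad A=(1+g\epsilon)I-M,\qquad X_0=\begin{bmatrix}I_q\\0\end{bmatrix}.\tag2$$
The small term $Z$ limits what the exact value of $D$ reveals about $W$. For $x\in\mathbb R^q$, write $v(x)=(x,-W^{-1}R_0x)\in\mathbb R^{q+m}$.

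**Lemma 3.4** *Suppose that $(\rho+\sigma)I\preceq W\preceq(1-\sigma)I$, that $\dim\ker H=k$, and that the nonzero eigenvalues of $H$ lie in $[gN,gN^6]$. Then $(A,X_0)$ is admissible and $0\preceq M+g\epsilon I\preceq I$. The sine of the largest angle between $U_k$ and $v(\ker H)$ is at most $\epsilon$.*

**The error matrix.** By averaging, we may fix the algorithm's random choices. We give it $D$ for free, so a product with $A$ reduces to a product with $W$. We may take the queries to $W$ to be orthonormal. On inadmissible inputs, the algorithm is stopped after $T$ products with some output of dimension at most $p$.

Let $V_t$ hold the first $t$ queries. Complete it to an orthogonal matrix $[V_t,V_t^\perp]$ by a fixed measurable rule, and put $S_t=V_t(V_t^\top WV_t)^{-1}V_t^\top$. Define
$$W_t=(V_t^\perp)^\top(W-WS_tW)V_t^\perp,\qquad R_t=(V_t^\perp)^\top(I-WS_t)R_0.$$
Block elimination gives
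$$K_t:=K_0-R_0^\top S_tR_0=R_t^\top W_t^{-1}R_t,\qquad (V_t^\perp)^\top W^{-1}R_0=W_t^{-1}R_t.\tag3$$
After $t$ products, the algorithm knows $S_t$ and $R_t$. It therefore knows
$$\widehat K_t=\frac{R_t^\top R_t}{a\nu},\qquad\text{where }\nu=d-m+q.$$

**Lemma 3.5** *Run the algorithm with a fixed matrix in place of $D$. Given the first $t$ answers, $W_t\sim a\,\mathrm{Wis}_{m-t}(d-t)$ and $\nu\widehat K_t^{1/2}K_t^{-1}\widehat K_t^{1/2}\sim\mathrm{Wis}_q(\nu)$. In particular, $K_t$ has conditional density*
$$f_t(K)\propto(\det K)^{-(\nu+q+1)/2}\exp\big(-\tfrac\nu2\operatorname{tr}(\widehat K_tK^{-1})\big),\qquad K\succ0.$$

The next lemma concerns the actual $D$, which depends on $W$.

**Lemma 3.6** *Suppose that $\Pr(\|H\|>gN^6)\le e^{-N}$. With probability at least $1-2e^{-N}$, the following event $\mathcal E$ holds:*

*(a) $(\rho+\sigma)I\preceq W\preceq(1-\sigma)I$;*

*(b) $K_{t+1}\preceq K_t$ and $\det K_{t+1}\ge e^{-2s-3N^{-3}}\det K_t$ for all $t<T$;*

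*(c) $(1-\sigma)\widehat K_t\preceq K_t\preceq(1+\sigma)\widehat K_t$ for all $t\le T$;*

*(d) $x^\top K_Tx\le200\operatorname{dist}(v(x),\mathcal V)^2$ for all $x\in\mathbb R^q$.*

Suppose that $\mathcal E$ and the hypotheses of Lemma 3.4 hold, and that the algorithm succeeds. For $x\in\ker H$ we then have $\operatorname{dist}(v(x),\mathcal V)\le2\epsilon\|v(x)\|\le3\epsilon\|x\|$. Hence
$$x^\top K_Tx\le N\epsilon^2\|x\|^2\qquad(x\in\ker H).\tag4$$
Since $K_0\succeq N^{-10}I$, part (b) also gives
$$2sT\ge-\log\det K_T-10q\log N-1.\tag5$$

Put $r=q-k+1$. We will take $H=\operatorname{diag}(H_1,0_{k-1})$, where the kernel of $H_1\in\mathbb R^{r\times r}$ is spanned by a unit vector $h$.

For $K\succ0$, let $K^\flat$ be its Schur complement onto the first $r$ coordinates. Thus $x^\top K^\flat x=\min_y(x,y)^\top K(x,y)$, and $(K^\flat)^{-1}$ is the leading block of $K^{-1}$. The map $K\mapsto K^\flat$ is monotone and homogeneous. By (4),
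$$h^\top K_T^\flat h\le N\epsilon^2,\qquad\det K_T\le(N\epsilon^2)^{k-1}\det K_T^\flat.\tag6$$
In view of (5), it suffices to show that, with positive probability, we also have
$$\det K_T^\flat\le N^{O(r)}\epsilon^2\alpha^{2(r-1)}.\tag7$$

**Case 1: $\delta\le\epsilon\sqrt g$.** Here $\alpha=\sqrt g$, and we answer all queries exactly. Take
$$H_1=gN^3GG^\top,\qquad G\in\mathbb R^{r\times(r-1)}\text{ standard Gaussian}.$$
We have $\|G\|_F^2\le N^3$ except with probability $e^{-N}$. A square Gaussian matrix of order $j$ has least singular value below $x$ with probability $O(x\sqrt j)$ (Edelman, 1988). Applying this to a square submatrix of $G$ shows that $H$ meets the hypotheses of Lemma 3.4 with probability $1-O(N^{-1/2})$.

Let $\mathcal F_t$ be generated by $D$, $Z$ and the first $t$ answers. Put
$$\Sigma_t=\widehat K_t^\flat,\qquad\tau_0=gN^{33},\qquad\tau=gN^{73}.$$
Let $J_t$ be the span of the eigenvectors of $\Sigma_t$ with eigenvalue at least $\tau_0$. In these directions the error is still much larger than $H$.

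**Lemma 3.7** *For each $t\le T$, consider the joint law of the data generating $\mathcal F_t$ and the line spanned by $P_{J_t}h$. Replacing that line by a uniformly random line of $J_t$, whenever $J_t\ne0$, changes this law by at most $N^{-4}$ in total variation.*

Let $t_*$ be the first $t$ with $\|\Sigma_t\|\le\tau$, or $T$ if there is none. The next lemma says that the algorithm cannot favor $h$ before this time.

**Lemma 3.8** *Let $\Lambda=2(e^3r)^{10}$. With probability at least $0.89$, the event $\mathcal E$ holds and $h^\top\Sigma_{t_*}h\ge\|\Sigma_{t_*}\|/\Lambda$.*

With probability greater than $1/2$, this event, the hypotheses of Lemma 3.4 and success all hold. Write $K_*=K_{t_*}^\flat$. By (c), $h^\top K_*h\ge N^{-12}\|K_*\|$.

All eigenvalues of $K_*^{-1}K_T^\flat$ are at most one, and the smallest is at most $h^\top K_T^\flat h/h^\top K_*h$. Therefore (6) gives
$$\det K_T^\flat\le N^{13}\epsilon^2\,\frac{\det K_*}{\|K_*\|}\le N^{13}\epsilon^2\lambda_2(K_*)^{r-1},\tag8$$
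where $\lambda_2$ denotes the second largest eigenvalue.

If $\|\Sigma_{t_*}\|\le\tau$, then $\|K_*\|\le2gN^{73}$. Otherwise $t_*=T$, and (6) gives $\|K_*\|\le N^{13}\epsilon^2\le N^{13}g$. In both cases (7) follows.

**Case 2: $\delta>\epsilon\sqrt g$.** Here $\alpha=\epsilon\max\{1,g/\delta\}$. Let $z\in\mathbb R^r$ be standard Gaussian, and take
$$b=N^{-5}\min\{1,\delta/g\},\qquad h=\frac{e_1+bz}{\|e_1+bz\|},\qquad H_1=gN^3(I-hh^\top).$$
The oracle answers with the matrix obtained from (2) by replacing $h$ with $e_1$. Except with probability $1/N$, we have $\|z\|\le N$. The two matrices then differ by at most $gN^3b\|z\|\le\delta$, so the answers are legal.

Apply Lemma 3.6 to the oracle's matrix and Lemma 3.4 to the true one. They share $W$ and $R_0$, so (4)–(6) remain valid.

Now $K_T^\flat$ is independent of $z$. Its top unit eigenvector $w$ therefore satisfies $|w^\top(e_1+bz)|\ge b/N$, except with probability $1/N$. By (6),
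$$\|K_T^\flat\|\le4N^3\epsilon^2/b^2\le N^{14}\alpha^2,\qquad\lambda_{\min}(K_T^\flat)\le N\epsilon^2.$$
This proves (7).

**The remaining range.** If $g>N^{-100}$, then $\alpha\ge N^{-100}$ because $\delta\le\epsilon$. It is enough to prove $sT\ge k\log\frac1\epsilon-O(q\log N)$.

Use (2) with $q$ replaced by $k$, with $g$ replaced by $N^{-100}$, and with $H=0$. Lemmas 3.4–3.6 hold with the same proofs. Append the known block $(1-\rho)I_{q-k}$ to $A$, and append its coordinate vectors to $X_0$. The result has consecutive gap at least $\rho$, so it is admissible for the original parameters. After projecting the appended coordinates out of $\mathcal V$, (4) gives $K_T\preceq N\epsilon^2I_k$, and (5) finishes the proof. ∎

### 3.3 Proof of Theorem 3.3

For the lower bound, define $N$ using $p=q$ and $L=\log\frac1{g\epsilon}$. The range $g>N^{-100}$ is covered by the preceding paragraph. Otherwise use the instance of Case 1. The assumption $g\ge\epsilon^2$ was used there only to bound $\log\frac1{g\epsilon}$ by $N$, which still holds, and in the step after (8). So it suffices to show that $\lambda_2(\Sigma_{t_*})\le\tau$ on a part of the event leading to (8) that has positive probability.

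Suppose that this event holds and $\lambda_2(\Sigma_{t_*})>\tau$. Then $t_*=T$ and $\dim J_T\ge2$. Moreover,
$$\|\Sigma_T\|/\Lambda\le h^\top\Sigma_Th\le\|\Sigma_T\|\,\|P_{J_T}h\|^2+\tau_0,$$
so $\|P_{J_T}h\|^2\ge1/(2\Lambda)$.

Since $\dim\mathcal V\le k$, success puts $P_{\mathcal V}$ within $2\epsilon$ of the projector onto $v(\ker H)$. The leading $r\times r$ block of the latter is $hh^\top$ times a scalar at least $1/2$. Hence the top eigenvector $\hat h$ of the same block of $P_{\mathcal V}$ is within $O(\epsilon)$ of $\pm h$.

It follows that the line of $P_{J_T}h$ is within angle $O(\epsilon\sqrt\Lambda)$ of the $\mathcal F_T$-measurable line of $P_{J_T}\hat h$. By Lemma 3.7, this happens together with $\dim J_T\ge2$ with probability at most $O(\epsilon\sqrt\Lambda)+N^{-4}$. That is below $0.1$ when $\epsilon\le cq^{-5}$, which proves the lower bound.

For the upper bound, apply Theorem 3.2 with $\delta=0$ and accuracy $\frac\epsilon2\sqrt{g/k}$, and return the top $k$ Ritz vectors. Their error is at most $\epsilon$ by Lemma B.1. ∎

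## 4 APPLICATIONS

### 4.1 Generalized Eigenspace Computation

Consider symmetric pairs $(A,B)$ with $B\succ0$ of condition number at most $\kappa$ and generalized eigenvalues satisfying $0\le\lambda_{q+1}\le(1-\rho)\lambda_k$. Errors are measured in the $B$-inner product.

**Theorem 4.1** *Let $\kappa\ge3$ and $p\ge q$. Suppose that, for every such pair, an algorithm returns with probability at least $2/3$ a subspace of dimension at most $p$ that contains the top-$k$ generalized eigenspace up to error $\epsilon$. Then it needs at least*
$$\frac q5\sqrt{\frac\kappa\rho}\,\Big(\log\frac1\epsilon-C\log\frac{p\kappa\log(1/\epsilon)}\rho\Big)$$
*products with $B$, even if these are exact and $A=I$. Here $C$ is an absolute constant.*

**Proof** Use Case 1 with gap parameter $\rho'=2\rho/(\kappa-1)$, accuracy $\epsilon'=\sqrt\kappa\,\epsilon$, and $g=\epsilon'^2$. If $\epsilon'$ is too large for that construction, the stated bound is non-positive for large $C$.

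Put $B=I+(\kappa-1)(M+g\epsilon'I)$. By Lemma 3.4, $I\preceq B\preceq\kappa I$. Let $\mu_j$ be the eigenvalues of $M+g\epsilon'I$ in increasing order. The generalized eigenvalues of $(I,B)$ are $(1+(\kappa-1)\mu_j)^{-1}$, so the gap condition reads
$$\frac\rho{\kappa-1}+\mu_k\le(1-\rho)\mu_{q+1}.$$
It holds because $\mu_k\le2g\epsilon'$ and $\mu_{q+1}\ge\rho'+\sigma$.

An error $\epsilon$ in the $B$-inner product gives Euclidean error at most $\epsilon'$, and products with $B$ and $M$ are equivalent. The bound now follows from Case 1 and $s(\rho')\le5\sqrt{\rho/\kappa}$. ∎

The accuracy-dependent term stated in Theorem 4.1 of Xu (2023) amounts to $O(p\sqrt{\kappa/\rho}\,\log\frac1\epsilon\log\frac{p\gamma}\rho)$ inner-solver products with $B$, where $\gamma=\lambda_1/\lambda_k$. For $p=O(q)$ and small $\epsilon$, at most its last logarithm can be removed.

### 4.2 Canonical Correlation Analysis

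**Theorem 4.2** *The bound of Theorem 4.1 holds for the number of products with $C_{xx}$ needed to capture the top-$k$ canonical subspace of the first view, with error measured in the $C_{xx}$-inner product. Here $C_{xx}$ has condition number at most $\kappa$, and the canonical correlations satisfy $\sigma_{q+1}^2\le(1-\rho)\sigma_k^2$. The matrices $C_{xy}$ and $C_{yy}$ may be known.*

**Proof** Take $C_{xx}=B$, $C_{yy}=I$ and $C_{xy}=\frac12I$, with $B$ as above. The joint covariance is positive definite. The canonical vectors of the first view are the generalized eigenvectors of $(I,B)$, and $\sigma_j^2=\lambda_j/4$. ∎

## 5 CONCLUSIONS

For fixed ranks and non-consecutive gap, we have determined the leading term of the warm-start cost of capturing $k$ eigenvectors in a subspace of dimension at least $q+k$, under noise $o(\epsilon)$. The spare columns can be frozen at accuracy $\alpha$, and no algorithm improves on this to leading order.

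Three questions remain. For a $k$-dimensional output, our coefficients of $\log\frac1g$ are $\frac{q-k}2$ and $\frac q2$, and we do not close this gap. Our lower bounds hold for cold starts but do not capture their additional $\log n$ cost. Finally, Theorem 4.2 does not cover algorithms that read individual samples.

## References

P. Aguié, M. Even, and L. Massoulié. Improved analysis of the accelerated noisy power method with applications to decentralized PCA. arXiv:2602.03682, 2026.

A. Bakshi and S. Narayanan. Krylov methods are (nearly) optimal for low-rank approximation. *FOCS*, 2023.

M.-F. Balcan, S. S. Du, Y. Wang, and A. W. Yu. An improved gap-dependency analysis of the noisy power method. *COLT*, 2016.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, 2001.

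P. Deift and T. Trogdon. The conjugate gradient algorithm on well-conditioned Wishart matrices is almost deterministic. *Quart. Appl. Math.*, 2021.

M. Dereziński, E. N. Epperly, and R. A. Meyer. The matrix-vector complexity of $Ax=b$. arXiv:2602.04842, 2026.

A. Edelman. Eigenvalues and condition numbers of random matrices. *SIAM J. Matrix Anal. Appl.*, 1988.

M. Gu. Subspace iteration randomization and singular value problems. *SIAM J. Sci. Comput.*, 2015.

M. Hardt and E. Price. The noisy power method: A meta algorithm with applications. *NIPS*, 2014.

R. A. Meyer, C. Musco, and C. Musco. On the unreasonable effectiveness of single vector Krylov methods for low-rank approximation. *SODA*, 2024.

R. J. Muirhead. *Aspects of Multivariate Statistical Theory*. Wiley, 1982.

Y. Saad. *Numerical Methods for Large Eigenvalue Problems*. SIAM, 2011.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

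Z. Xu. On the accelerated noise-tolerant power method. *AISTATS*, 2023.

Z. Xu and P. Li. Faster noisy power method. *ALT*, 2022.

H. Zhang, W. Wu, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li, and Z. Lin. Matrix-vector complexity of low-rank approximation. arXiv:2609.35840, 2026.

## A MISSING PROOFS

We use three classical facts.

- **(F1)** For $i\ge j$, the singular values of an $i\times j$ standard Gaussian matrix lie within $\sqrt j+x$ of $\sqrt i$, except with probability $2e^{-x^2/2}$ (Davidson and Szarek, 2001).
- **(F2)** If $S\sim\mathrm{Wis}_j(i)$ with $i\ge j$, the Schur complement of its first diagonal entry is $\mathrm{Wis}_{j-1}(i-1)$ and is independent of its first column (Muirhead, 1982, Theorem 3.2.10).
- **(F3)** For such $S$ and a fixed column-orthonormal $V\in\mathbb R^{j\times q}$, we have $(V^\top S^{-1}V)^{-1}\sim\mathrm{Wis}_q(i-j+q)$ (Muirhead, 1982, Theorem 3.2.11).

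**Proof of Lemma 3.4** We have $\|W^{-1}R_0\|\le N^{-4}$, $\|Z\|\le g\epsilon$ and $\|D\|\le2N^{-9}$. Let $M_0=M-\operatorname{diag}(Z,0)$. Then
$$(x,y)^\top M_0(x,y)=x^\top Hx+(y+W^{-1}R_0x)^\top W(y+W^{-1}R_0x).$$
Thus $M_0\succeq0$ has kernel $v(\ker H)$, and its other eigenvalues are at least $\frac12\min\{gN,\rho\}\ge3g$.

By Weyl's inequality, $M$ has $k$ eigenvalues in $[-g\epsilon,g\epsilon]$, and the rest are at least $2g$. By interlacing, its $(q+1)$-st smallest eigenvalue is at least $\rho+\sigma$. Its largest is at most $1-\sigma+N^{-5}$. These bounds give all the eigenvalue claims.

A unit vector $u\in\ker M_0$ has $\|Mu\|\le g\epsilon$, so its component outside $U_k$ has norm at most $\epsilon$. Likewise, $\|MX_0\|\le2N^{-5}$ gives $\sin\theta(X_0,U_q)\le2N^{-5}/\rho\le2N^{-4}$. ∎

**Proof of Lemma 3.5** Given the past, the next query is a fixed unit vector $y$ in the coordinates of $V_t^\perp$. Its answer is equivalent to $W_ty$. Orthogonal invariance and (F2) give the law of $W_{t+1}$ by induction. Elimination also gives
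$$K_{t+1}=K_t-\frac{R_t^\top yy^\top R_t}{y^\top W_ty},\qquad\frac{\det K_{t+1}}{\det K_t}=1-\frac{y^\top R_tK_t^{-1}R_t^\top y}{y^\top W_ty}.\tag9$$
This ratio vanishes only if $W_ty\in\operatorname{range}(R_t)$, which has probability zero. Hence every $R_t$ has rank $q$ almost surely. Now apply (F3) with $V=R_t(R_t^\top R_t)^{-1/2}$. The formula for $f_t$ is the inverse Wishart density. ∎

**Proof of Lemma 3.6** We first fix $D$ and show that $\mathcal E$ fails with probability at most $e^{-N^{10}}$. Since $\nu\ge2sm\ge N^{19}$, each of the $O(N)$ applications of (F1) below fails with probability at most $e^{-\Omega(N^{11})}$.

For (a), note that
$$\frac{\sqrt d-\sqrt m}{\sqrt d+\sqrt m}\ge\tanh\frac{s+N^{-3}}2\ge\sqrt\rho+\frac{N^{-3}}5,$$
and use (F1) with $x=\sigma\sqrt m/10$. Part (c) follows from Lemma 3.5 and (F1) with $x=\sigma\sqrt\nu/10$.

For (b), consider the last fraction in (9). By (c), its numerator is at most $a\nu/(1-\sigma)$. Its denominator has conditional law $a\chi^2_{d-t}$, so it is at least $a(d-t)(1-\sigma)$ by (F1). The determinant ratio is therefore at least $m/d-4\sigma\ge e^{-2s-3N^{-3}}$.

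For (d), condition on all answers, which fixes $\mathcal V$. Split $W_T$ into blocks $W_{ij}$ along $\operatorname{range}(R_T)$ and its orthogonal complement. Then
$$W_T^{-1}R_Tx=(z,-W_{22}^{-1}W_{21}z)$$
for some $z\in\mathbb R^q$. Since $W_T\preceq I$ on (a),
$$x^\top K_Tx=z^\top(W_{11}-W_{12}W_{22}^{-1}W_{21})z\le\|z\|^2.$$
We can write $W_{21}=\sqrt a\,W_{22}^{1/2}\Xi$, with $\Xi$ standard Gaussian and independent of $W_{22}$. Let $\mathcal V'$ be the projection of $\mathcal V$ onto the coordinates of $W_{22}$. By (3) and $W_{22}\preceq I$,
$$\operatorname{dist}(v(x),\mathcal V)\ge\operatorname{dist}(\sqrt a\,W_{22}^{-1/2}\Xi z,\mathcal V')\ge\sqrt a\,\operatorname{dist}(\Xi z,W_{22}^{1/2}\mathcal V').$$
Projecting $\Xi$ off $W_{22}^{1/2}\mathcal V'$ leaves a Gaussian matrix with at least $m-T-q-p$ rows. By (F1), the last distance is at least $\sqrt m\|z\|/2$ for all $z$. Since $am\ge1/50$, part (d) follows.

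We now pass to the actual $D$. Put $j=q(q+1)/2$. Given $W$ and $H$, the matrix $D$ has density at most $(2\zeta)^{-j}$, and the set $\{\|D\|\le1\}$ has volume at most $2^j$. Thus
$$\Pr(\mathcal E^c,\ \|D\|\le1)\le\zeta^{-j}e^{-N^{10}}\le e^{N^4-N^{10}}.$$
Finally, $\|D\|\le1$ whenever (a) holds and $\|H\|\le gN^6$, and (a) depends on $W$ alone. ∎

**Proof of Lemma 3.7** We first find the conditional law of $G$. Let $u$ be the density of $Z$. Take as reference measure the product of the laws of $G$ and $W$ with Lebesgue measure for $D$. The actual law has density $u(D-K_0-H(G))$ relative to it.

Under the reference measure, Lemma 3.5 applies for every $(G,D)$. Substitute $K_0=K_t+R_0^\top S_tR_0$ and change variables from $K_t$ to $Z$. This shows that, given $\mathcal F_t$, the density of $G$ relative to its Gaussian law is proportional to
$$f_t(K(G)),\qquad K(G)=D-Z-R_0^\top S_tR_0-H(G).\tag{10}$$

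Fix $\mathcal F_t$ with $J=J_t\neq0$. Split the rows of $G$ into $G_J$ and $G_F$, using orthonormal bases of $J$ and $F=J^\perp$. Let $\Pi$ project onto $\ker G_F$, which almost surely has dimension $\dim J-1$. For an orthogonal map $O$ of $J$, define
$$G^O_F=G_F,\qquad G^O_J=G_J(I-\Pi)+OG_J\Pi.$$
This map preserves Gaussian measure and the Frobenius norm.

Almost surely, $P_Jh$ is nonzero because $G_F$ has full row rank, and it spans the left kernel of $G_J\Pi$. So $G\mapsto G^O$ rotates the line of $P_Jh$ by $O$.

Only the $J\times J$ block of $GG^\top$ changes. If $\|G\|_F^2\le N^3$, it follows that
$$\big\|\widehat K_t^{-1/2}\big(K(G^O)-K(G)\big)\widehat K_t^{-1/2}\big\|\le gN^6\|P_J\Sigma_t^{-1}P_J\|\le N^{-27}.$$
If (c) also holds at time $t$, the formula for $f_t$ gives
$$|\log f_t(K(G^O))-\log f_t(K(G))|=O(dqN^{-27})\le N^{-5}.$$
Let $\mathcal G$ be the event that both conditions hold. Its complement has probability at most $3e^{-N}$.

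Let $\phi\in[0,1]$ be a function of $\mathcal F_t$ and the line, and let $\bar\phi$ be its average over uniform lines of $J$. Change variables $G\mapsto G^O$ in (10) and average over a Haar-distributed $O$. This gives $\mathbb E[\bar\phi1_{\mathcal G}]\le e^{N^{-5}}\mathbb E\phi$. Hence $\mathbb E\bar\phi-\mathbb E\phi\le N^{-4}$ for every such $\phi$, which is the claim. ∎

**Proof of Lemma 3.8** Let $\tau_1=gN^{43}$ and let $z\in\mathbb R^r$ be an independent standard Gaussian vector. We compare
$$\ell_t=\log(h^\top\Sigma_th+\tau_1)\qquad\text{with}\qquad\psi_t=\mathbb E_z\log(z^\top\Sigma_tz).$$
Part (b) of $\mathcal E$ implies $K_t/40\preceq K_{t+1}\preceq K_t$. With (c), this gives
$$\Sigma_t/50\preceq\Sigma_{t+1}\preceq(1+3\sigma)\Sigma_t.\tag{11}$$
Let $I_t$ indicate that $t<t_*$ and that (11) holds at all times up to $t$. It is $\mathcal F_{t+1}$-measurable. Put $t'=\sum_{t<T}I_t$, so that $t'=t_*$ on $\mathcal E$.

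Suppose that $I_t=1$, and write $P=P_{J_{t+1}}$. For both $\Sigma=\Sigma_t$ and $\Sigma=\Sigma_{t+1}$, (11) gives
$$\|\Sigma^{1/2}(I-P)\|^2\le50\tau_0,\qquad\|\Sigma^{1/2}P\|^2\ge\tau/100.\tag{12}$$
Define $\phi(y)=\log(y^\top\Sigma_ty/y^\top\Sigma_{t+1}y)$. It depends only on the line of $y$ and lies in $[-3\sigma,\log50]$.

By (12), replacing $h$ with $Ph$ changes $\ell_t$ and $\ell_{t+1}$ by $O(\sqrt{\tau_0/\tau_1})=O(N^{-5})$. Also, $(x+\tau_1)/(y+\tau_1)\le\max\{x/y,1\}$ for positive $x,y$. Therefore
$$\ell_t-\ell_{t+1}\le\phi(Ph)+O(N^{-4}).\tag{13}$$

The average of $\phi$ over uniform lines of $J_{t+1}$ is $\mathbb E_z\phi(Pz)$. To evaluate it, put $x=\|\Sigma^{1/2}z\|$ and $y=\|\Sigma^{1/2}Pz\|$. By (12), $|x-y|\le\sqrt{50\tau_0}\,\|z\|$, and each of $x,y$ is at least $\sqrt\tau/10$ times the modulus of a standard normal variable. The inequality
$$|\log(x/y)|\le4|x-y|^{1/4}(x^{-1/4}+y^{-1/4})$$
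and Cauchy–Schwarz give $\mathbb E_z|\log(x/y)|=O((r\tau_0/\tau)^{1/8})=O(N^{-4})$. Hence
$$\mathbb E_z\phi(Pz)=\psi_t-\psi_{t+1}+O(N^{-4}).\tag{14}$$

Combining (13), (14) and Lemma 3.7 at time $t+1$ gives
$$\mathbb E\big[I_t\big((\psi_{t+1}-\ell_{t+1})-(\psi_t-\ell_t)\big)\big]\le O(N^{-4}).$$
Since $\Sigma_0$ is a multiple of the identity, $\psi_0-\ell_0\le\log r$. Summing over $t<T\le N$ yields
$$\mathbb E[\psi_{t'}-\ell_{t'}]\le\log r+1.$$

We always have $\|\Sigma_{t'}\|\ge\tau/50$, by (11) and $\|\Sigma_0\|\ge N^{-10}>\tau$. Thus $\ell_{t'}\le\log\|\Sigma_{t'}\|+0.1$. Also $\psi_{t'}\ge\log\|\Sigma_{t'}\|-1.3$, because $\mathbb E\log\chi_1^2>-1.3$.

So $\psi_{t'}-\ell_{t'}+2$ is nonnegative. By Markov's inequality, it is at most $10(\log r+3)$ with probability at least $0.9$. In that case
$$h^\top\Sigma_{t'}h+\tau_1\ge(e^3r)^{-10}\|\Sigma_{t'}\|.$$
The term $\tau_1$ is less than half of the right side. Intersecting with $\mathcal E$ completes the proof. ∎

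## B THE MATCHING ALGORITHM

**Lemma B.1** *Let $A'$ be symmetric with spectrum in $[-1,3]$ and eigenpairs $(\lambda_j',u_j')$ in decreasing order. Suppose that $e'=\|(I-P_{\mathcal V})U_k'\|_F<1$. If $Y$ holds its top $k$ Ritz vectors from $\mathcal V$, then*
$$\sum_{j>k}(\lambda_k'-\lambda_j')\|Y^\top u_j'\|^2\le4e'^2.$$

**Proof** Shift so that $0\preceq A'\preceq4I$. The weights $\|Y^\top u_j'\|^2$ lie in $[0,1]$ and sum to $k$. So the left side is at most $\sum_{i\le k}\lambda_i'-\operatorname{tr}(Y^\top A'Y)$. The Ritz vectors maximize this trace. Comparing with an orthonormal basis of the range of $P_{\mathcal V}U_k'$ gives
$$\operatorname{tr}(Y^\top A'Y)\ge\sum_{i\le k}\lambda_i'\|P_{\mathcal V}u_i'\|^2\ge\sum_{i\le k}\lambda_i'-4e'^2.\qquad∎$$

Let $\chi(\lambda)=T_t(2\lambda/(1-\rho)-1)$, where $T_t$ is the Chebyshev polynomial of degree $t$. We apply $\chi(A)$ by its three-term recurrence.

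**Algorithm 1** Chebyshev iteration with a frozen block

1. **Input:** $X_0$, degree $t$, and round counts $i_1,i_2$.
2. Set $X=X_0$. Repeat $i_1$ times: replace $X$ by an orthonormal basis of the range of $\chi(A)X$.
3. Freeze $X$, store $AX$, and set $\mathcal V=\operatorname{range}(X)$.
4. Repeat $i_2$ times: compute the top $k$ Ritz vectors $Y$ from $\mathcal V$, and set $\mathcal V=\operatorname{range}[X,\chi(A)Y]$.
5. **Output:** $\mathcal V$.

All products may be noisy. For a Ritz step, we extend $X$ to an orthonormal basis of $\mathcal V$, query the at most $k$ new columns, and symmetrize the projected matrix. The total cost is at most $q(ti_1+1)+k(t+1)i_2$.

**Proof of Theorem 3.2** We may take $\eta<1/10$ and prove the bound with $1+O(\eta)$. We choose a large $t$, then a small $\omega$, and then a small $c'$. Below, $C$ denotes constants depending only on $q,\rho,\eta$, and $\Gamma$ denotes constants that may also depend on $t$. Neither depends on $\omega$ or $c'$.

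Put $\vartheta=e^{-st}$. Applying $\chi(A)$ to an orthonormal block incurs an error of Frobenius norm at most $\Gamma\delta$, since the recurrence has fixed length.

For $\lambda\ge1-\rho$, let $\varsigma(\lambda)=\operatorname{arccosh}(2\lambda/(1-\rho)-1)$, so that $\varsigma(1)=s$. Divide the eigenvalues into three groups:

- *near*: $\varsigma(\lambda)\ge(1-\eta)s$, and hence $\chi(\lambda)\ge\frac12\vartheta^{-(1-\eta)}$;
- *middle*: $\eta s\le\varsigma(\lambda)<(1-\eta)s$, and hence $\chi(\lambda)\ge\frac12\vartheta^{-\eta}$;
- *far*: all others, for which $|\chi(\lambda)|\le\vartheta^{-\eta}$.

By concavity of $\varsigma$, middle and far eigenvalues are at most $1-\eta\rho$. Let $P_o$ project onto their eigenvectors.

*The first phase.* Let $U_+$ hold the eigenvectors with eigenvalue above $1-\rho$, and let $U_-$ hold the others. Write $\Lambda_\pm$ for the corresponding diagonal matrices. The range of $X_0$ contains that of $U_++U_-F_0$ for some $\|F_0\|\le1$.

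We have $\|\chi(\Lambda_-)\|\le1$ and $\|\chi(\Lambda_+)^{-1}\|\le1$. So, while $\|F_i\|\le2$, the next range contains that of $U_++U_-F_{i+1}$, where
$$\|F_{i+1}-\chi(\Lambda_-)F_i\chi(\Lambda_+)^{-1}\|\le\Gamma\delta.$$
We use $O(\log\frac1\epsilon)$ rounds and $\delta\le c'\epsilon$, so $\|F_i\|\le2$ throughout if $c'$ is small.

For large $t$, the near columns of $F_i$ have norm at most $\vartheta^{(1-2\eta)i}+\Gamma\delta$, and the middle columns have norm at most $2^{-i}+\Gamma\delta$. Take
$$i_1=\frac{\log(1/\alpha)}{(1-2\eta)st}+O(1),$$
where the last term may depend on $\omega$. Then unit vectors in the near span are within $\omega\alpha$ of $\operatorname{range}(X)$, and unit vectors in the middle span are within $\omega$.

If $\alpha=\epsilon$, we stop. If $\delta>c'g$, then $\alpha\le\epsilon/c'$, so running this phase with $\epsilon$ in place of $\alpha$ adds only a constant cost, and we stop as well. We may therefore assume
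$$\epsilon<\alpha\le\sqrt g,\qquad\alpha\delta/g\le\epsilon,\qquad\delta\le c'g.$$

*The second phase.* Let $e=\|(I-P_{\mathcal V})U_k\|_F$. Initially $e\le\sqrt k\,\omega\alpha$. We analyze one round while $e$ is a sufficiently small multiple of $\sqrt g$.

The noisy Ritz step is an exact Ritz step for a symmetric $A'$ with $\|A'-A\|_F\le\Gamma\delta$. This matrix has consecutive gap at least $g/2$. The Davis–Kahan theorem gives $\|U_{-k}^\top U_k'\|_F\le\Gamma\delta/g$, where $U_{-k}$ holds the eigenvectors of $A$ after the $k$-th.

The function $f(\lambda)=\max\{1-\eta\rho/2-\lambda,0\}$ is $1$-Lipschitz, so $\|f(A)-f(A')\|_F\le\Gamma\delta$. Since $f(A')U_k'=0$, we get $\|P_oU_k'\|_F\le\Gamma\delta$. Splitting $U_k'$ into its target part, its other near part and the rest gives
$$e':=\|(I-P_{\mathcal V})U_k'\|_F\le e+\Gamma\omega\alpha\delta/g+\Gamma\delta\le e+\Gamma(\omega+c')\epsilon.$$

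Lemma B.1 gives $\|(U'_{-k})^\top Y\|_F\le Ce'/\sqrt g$ and $\|f(A')Y\|_F\le Ce'$. Hence
$$\|U_{-k}^\top Y\|_F\le\frac{Ce'}{\sqrt g}+\frac{\Gamma\delta}g\le\frac12,\qquad\|P_oY\|_F\le Ce'+\Gamma\delta.\tag{15}$$

Multiply the computed $\chi(A)Y$ on the right by $(U_k^\top Y)^{-1}\chi(\Lambda_k)^{-1}$. The result equals $U_k+U_{-k}F$ up to an error $\Gamma\delta$, where
$$F=\chi(\Lambda_{-k})\,U_{-k}^\top Y\,(U_k^\top Y)^{-1}\chi(\Lambda_k)^{-1}.$$
Each row of $F$ is at most twice as long as the same row of $U_{-k}^\top Y$. Far rows gain a further factor $2\vartheta^{1-\eta}$.

Modulo $\operatorname{range}(X)$, the near part of $U_{-k}F$ shrinks by the factor $\omega\alpha$ and the middle part by $\omega$. By (15), the next error satisfies
$$e_+\le C(\omega+\vartheta^{1-\eta})\,e+\Gamma(\omega+c')\epsilon.$$

Our order of choices makes the first coefficient at most $\vartheta^{1-2\eta}\le\frac12$ and the last term an arbitrarily small multiple of $\epsilon$. In particular, $e$ remains a small multiple of $\sqrt g$. After
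$$i_2=\frac{\log(\alpha/\epsilon)}{(1-2\eta)st}+O(1)$$
rounds, we have $e\le\epsilon$. For $t\ge1/\eta$, the total number of products is at most
$$\frac{1+O(\eta)}{s}\Big(q\log\frac1\alpha+k\log\frac\alpha\epsilon\Big)+C',$$
which is the stated bound. ∎
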